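\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hth}{\widehat\theta}
\newcommand{\hf}{\widehat f}
\newcommand{\hu}{\widehat u}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{The critical penalty for super-fast rates of Deep ReLU Classifiers,\\ and a mirror law below it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study deep ReLU classifiers trained with the square loss and an $\ell_p$ penalty of strength $\lambda$, when the regression function $\eta$ is a smaller ReLU network with hard margin $\delta=\min|\eta|\in(0,1)$. The known super-fast rates for this estimator assume that its weights stay bounded. We drop that assumption. For input dimension $d$ and depth $L\ge3$, we show that the expected excess risk is $\exp(-\Theta(\log n+n\lambda^{dL/(dL+p)}))$ for all small $\lambda\ge 0$. It thus decays faster than every power of $n$ exactly when $\lambda\gg\lambda_n^*:=(\log n/n)^{1+p/(dL)}$. For $\lambda\ll\lambda_n^*$ and a large enough network with $P$ parameters, we find the leading constant: with probability tending to one, the excess risk equals
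\[
\bigl(1+\mathcal O(L^{-1/2})\bigr)\,\frac{P\log\Lambda_n}{n\log\frac{1+\delta}{1-\delta}},\qquad
\Lambda_n:=\min\Bigl\{n,\Bigl(\frac{\log n}{n\lambda}\Bigr)^{L/p}\Bigr\}.
\]
This is slower than $1/n$, for each fixed distribution under consideration. Moreover, at most of the points it misclassifies, the network outputs approximately $-\eta$. The proof combines the equality case of the Kearns--Saul inequality with a network in which almost every parameter positions a spike of its own.
\end{abstract}

\section{Introduction}

Consider binary classification on $[0,1]^d$, with labels $\pm1$ and regression function $\eta(x)=\Exp[Y\mid X=x]$. Under the \emph{hard margin condition} $|\eta|\ge\delta$, any function at uniform distance less than $\delta$ from $\eta$ induces the Bayes classifier. For this reason, local polynomial and kernel classifiers can have an excess risk far below $1/n$ \cite{AT,KB}. Tepakbong, Zhou and Zhou \cite{TZZ} obtained such \emph{super-fast} rates for clipped neural networks that minimize the square loss plus a penalty $\lambda|\theta|_p^p$. In the teacher-student setting, where $\eta$ is itself a network, their rate is exponential and their $\lambda$ is exponentially small or zero.

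In their bounds the penalty appears only as an error term. The weights are kept in a box, and an assumption, called (A3) there, ensures that the box contains global minimizers for every $n$. With noisy labels there is reason to doubt this assumption, because spare neurons with large weights can isolate a few mislabelled points. This suggests a question: \emph{if only the penalty controls the weights, how large must it be for the classifier to beat $1/n$, and what does the network do when it is smaller?}

We answer both parts in the teacher-student setting. The critical penalty is $(\log n/n)^{1+p/(dL)}$. Below it, a large network loses a fixed amount of accuracy per parameter, which we compute. Its errors have a rigid form: they occur where $|\eta|$ is smallest, and there the output is close to $-\eta$. We call this the \emph{mirror law}.

\subsection{Related works}

Margin conditions go back to \cite{MT}. Under a hard margin, empirical risk minimization with the $0$-$1$ loss, over a class of VC dimension $V$ containing the Bayes classifier, has excess risk $\mathcal O(V\log n/(n\delta))$. For rich classes the logarithm is necessary in the minimax sense \cite{MN}. Hu, Shang and Cheng \cite{HSC} give rates for ReLU teachers, reaching $1/n$ up to logarithms on separable data. Minimax lower bounds use distributions that change with $n$, so they cannot rule out a super-fast rate for a fixed distribution. Hanneke and Xu \cite{HX} do obtain rates $\log n/n$ for fixed distributions, with noiseless labels and an unfavorable choice among empirical minimizers. Peng \cite{Peng} gives a noiseless example in which a least squares ReLU network is inconsistent in supremum norm, and proves uniform rates under Lipschitz-type regularization. Our lower bounds hold for every choice of minimizer and every teacher in our class.

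It is known that redundant neurons fit noise. Fukumizu \cite{Fuk} showed that two of them make the likelihood ratio statistic grow at least like $\log n$, and Hagiwara and Fukumizu \cite{HF} related the amount of overfitting to the size of the weights. These results concern the training loss. They do not decide whether any sign changes, since a gain of order $\log n$ can also come from perturbations of vanishing amplitude. Deciding this requires comparing leading constants.

Several of our tools are borrowed. The optimal sub-Gaussian constant of a Bernoulli variable is due to Kearns and Saul \cite{KS}, see also \cite{BK}. We prove a stable version using the concavity behind the bound of Jaakkola and Jordan \cite{JJ}. Runs of wrong labels of length proportional to $\log n$ appear by the Erd\H os--R\'enyi law \cite{ER}, and Kabluchko and Wang \cite{KW} showed that such windows can dominate the scan statistic of a skewed random walk. Finally, networks of width $W$ and depth $L$ can memorize order $LW^2$ points, or place order $LW^2$ breakpoints, by assigning a block of them to each group of layers \cite{YSJ,DDFHP}. We follow this idea, but our argument cannot afford the constant factor that those constructions lose.

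\subsection{Our Contributions}

\begin{itemize}
\item Theorem \ref{thm:rate} determines the logarithm of the expected excess risk up to a constant factor, for every $p>0$, every depth $L\ge3$ and all small $\lambda\ge0$. It needs neither bounded weights nor a Kurdyka--\L ojasiewicz assumption.
\item Theorem \ref{thm:mirror}, the mirror law, is our main result. It gives the excess risk throughout the subcritical range, with a relative error that vanishes as the depth grows, and describes the network on the misclassified set.
\item Corollary \ref{cor:phases} collects the resulting regimes. Polynomial rates faster than $1/n$ are the true behavior at large constant multiples of the critical penalty. For large students, the bounded-weights assumption of \cite{TZZ} fails for every distribution in our class.
\end{itemize}

\subsection{Notations}

We write $\X=[0,1]^d$ with $d\ge2$, $\sigma(t)=\max\{t,0\}$ and $\clip(t)=\max\{-1,\min\{t,1\}\}$. The $\ell_p$ (quasi-)norm of a vector is $|\cdot|_p$, and $\mathbb B(x,r)$ is a Euclidean ball. The norm of $L^2(\rho_X)$ is $\|\cdot\|$, and $\|\cdot\|_\infty$ is the supremum norm on $\X$. ``W.h.p.'' means with probability tending to one as $n\to\infty$. The positive constants $c,C$ may change from line to line. Unless stated otherwise they may depend on the distribution, the architecture and $p$, but not on $n$ or $\lambda$.

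\section{Problem setting}

\subsection{Empirical Risk Minimization}

We observe $n$ i.i.d.\ pairs $(x_i,y_i)$ from a distribution $\rho$ on $\X\times\{-1,1\}$ with marginal $\rho_X$. The excess risk of a function $f$ is
\[
\Ex(f):=\Prob(\sgn f(X)\ne Y)-\Prob(\sgn\eta(X)\ne Y).
\]
A ReLU network of depth $L$ is a map $T_L\circ\sigma\circ T_{L-1}\circ\dots\circ\sigma\circ T_1$ with each $T_l$ affine. Its width is the size of its largest hidden layer. The student $F_\theta$ has the fixed architecture $(d,W,\dots,W,1)$ of depth $L$. The vector $\theta\in\R^P$ lists its weights and biases, so that $P=(L-2)W^2+(d+L)W+1$. As in \cite{TZZ}, we set $f_\theta:=\clip\circ F_\theta$, fix $0<p<\infty$, and consider the objective
\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n\bigl(f_\theta(x_i)-y_i\bigr)^2+\lambda|\theta|_p^p .
\end{equation}
Throughout, $\hth$ is any measurable choice of parameters at which \eqref{eq:obj} is within $1/n$ of its infimum over $\R^P$, and $\hf:=f_{\hth}$. This includes exact minimizers, and makes sense for $\lambda=0$.

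\subsection{Technical Assumptions}

\begin{itemize}
\item[\textbf{(B1)}] $\rho_X$ has a bounded density $\pi$. Its support $S$ is the closure of an open set $O$ on which $\pi$ is continuous and positive. For some $c_0>0$, we have $\rho_X(\mathbb B(x,r))\ge c_0r^d$ for all $x\in S$ and $0<r\le1$.
\item[\textbf{(B2)}] $\eta=\clip\circ F^*$, where the teacher $F^*$ is a ReLU network of depth $L^*$ and width at most $W^*$, with $W^*\ge2$.
\item[\textbf{(B3)}] The margin $\delta:=\min_S|\eta|$ satisfies $0<\delta<1$.
\end{itemize}
Assumption (B1) is a version of the strong density condition of \cite{AT}. It holds, for example, for the uniform distribution on a finite union of convex bodies. In (B3), the condition $\delta<1$ excludes only noiseless labels. We assume (B1)--(B3) from now on.

\section{Main results}

\subsection{Matching upper and lower bounds}

Define
\[
\psi(\lambda):=\lambda^{\frac{dL}{dL+p}},\qquad \lambda_n^*:=\Bigl(\frac{\log n}{n}\Bigr)^{1+\frac p{dL}},\qquad\text{so that}\quad n\psi(\lambda_n^*)=\log n .
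\]

\begin{theorem}\label{thm:rate}
Let $L\ge\max\{L^*,3\}$ and $W\ge W^*+2d+1$. There are $c,C,\lambda_0,n_0>0$ such that for all $n\ge n_0$ and $0\le\lambda\le\lambda_0$,
\begin{equation}\label{eq:rate}
\exp\bigl(-C[\log n+n\psi(\lambda)]\bigr)\le\Exp\,\Ex(\hf)\le\exp\bigl(-c[\log n+n\psi(\lambda)]\bigr).
\end{equation}
In addition,
\begin{equation}\label{eq:upper}
\Exp\,\Ex(\hf)\le C\Bigl(\lambda+\frac{\log n}n\Bigr),\qquad \Prob\bigl(\Ex(\hf)>0\bigr)\le Cn^Pe^{-cn\psi(\lambda)}.
\end{equation}
\end{theorem}

The exponent reflects a trade-off. Changing the sign on a ball of radius $r$ costs about $r^d$ in risk and $\lambda r^{-p/L}$ in penalty, and the smallest value of the sum is of order $\psi(\lambda)$.

\subsection{The mirror law}

Below $\lambda_n^*$, Theorem \ref{thm:rate} still allows a rate such as $n^{-2}$. The next result excludes this for large students. It is stated in terms of
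\[
\Lambda_n:=\min\Bigl\{n,\Bigl(\frac{\log n}{n\lambda_n}\Bigr)^{L/p}\Bigr\},\qquad\text{with }\Lambda_n:=n\text{ if }\lambda_n=0 .
\]
Up to the cap at $n$, this is the order of the largest slope available at a penalty of $\log n/n$.

\begin{theorem}\label{thm:mirror}
There is a constant $C_0$, depending only on $\delta$ and $d$, such that the following holds. Let $L\ge\max\{L^*,4C_0^2\}$ and $W\ge L(W^*+4d+9)$, and let $\lambda=\lambda_n\ge0$ satisfy $\lambda_n/\lambda_n^*\to0$. Then w.h.p.
\begin{equation}\label{eq:mirror1}
\left|\frac{n\,\Ex(\hf)}{P\log\Lambda_n}\,\log\frac{1+\delta}{1-\delta}-1\right|\le\frac{C_0}{\sqrt L},
\end{equation}
and the misclassified set $\mathcal M:=\{x\in S:\hf(x)\eta(x)\le0\}$ satisfies
\begin{equation}\label{eq:mirror2}
\frac1{\rho_X(\mathcal M)}\int_{\mathcal M}\bigl(|\hf+\eta|+|\eta|-\delta\bigr)^2\,d\rho_X\le\frac{C_0}{L}.
\end{equation}
\end{theorem}

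Without a penalty, each parameter thus adds about $\log n/(n\log\frac{1+\delta}{1-\delta})$ to the excess risk. This amount depends on the distribution only through $\delta$. It is the same for the constant teacher $\eta\equiv\delta$, where the Bayes classifier predicts a single class.

Here is the idea of the proof. When $\lambda=0$, one parameter can select one of about $n$ locations, which is worth $\log n$ units of information. By the Kearns--Saul inequality, one unit lowers the sum of squared residuals by at most $2\delta/\artanh\delta$. This efficiency is reached only by predicting $-\eta$ where $|\eta|=\delta$. Small perturbations of $\eta$ reach at most $2(1-\delta^2)$, which is strictly less. We build a network that spends nearly all of its information at the best efficiency, and so the minimizer must do the same. When slopes are limited to $n^\gamma$ with $\gamma<1$, only $\gamma\log n$ units per parameter can go to changes of sign. A further $\frac{1-\gamma}3\log n$ units go to thin ridges of vanishing height. These do not affect the classifier, but the proof has to account for them exactly.

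\begin{corollary}\label{cor:phases}
Take $L,W$ as in Theorem \ref{thm:mirror}, and $0\le\lambda_n\le\lambda_0$.
\begin{itemize}
\item[(a)] If $\lambda_n/\lambda_n^*\to0$, then $\Exp\,\Ex(\hf)\asymp\log n/n$, and w.h.p.\ $|\hth|_\infty\ge c\,(n/\log n)^{1/(dL)}$.
\item[(b)] If $\lambda_n=A\lambda_n^*$ with $A\ge1$, then $n^{-C\psi(A)}\le\Exp\,\Ex(\hf)\le n^{-c\psi(A)}$ for large $n$, with $c,C$ independent of $A$.
\item[(c)] $\Exp\,\Ex(\hf)$ decays faster than every power of $n$ if and only if $\lambda_n/\lambda_n^*\to\infty$. It decays exponentially if and only if $\liminf\lambda_n>0$.
\end{itemize}
Parts (b) and (c) hold for all the architectures of Theorem \ref{thm:rate}.
\end{corollary}

Part (a) with $\lambda=0$ shows that Assumption (A3) of \cite{TZZ} fails here. This does not contradict an exponential rate for minimization over a fixed box. It shows that, for the penalties used in their teacher-student theorem, such a rate is due to the box and is lost without it.

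\section{Conclusion and discussion}

For large ReLU students and noisy labels, the penalty decides whether least squares beats $1/n$, and we have located the transition up to constant factors. The results concern near-global minimizers at a fixed architecture. They make no claim about what gradient descent finds. Three questions remain open.
\begin{itemize}
\item \textbf{Small depth.} Our construction leaves a fraction $\mathcal O(1/L)$ of the parameters unused. Could some small architecture be super-fast with no penalty at all?
\item \textbf{The critical window.} At $\lambda_n=A\lambda_n^*$ we know the exponent of $n$ only up to constants. Does it converge, and to what function of $A$?
\item \textbf{Other losses.} For the logistic loss, the gain $g$ of Lemma \ref{lem:ks} becomes a log-likelihood ratio, so $\Exp e^g=1$ for every prediction and the value $-\eta$ is not singled out. Is the rate $\log n/n$ specific to the square loss?
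\end{itemize}

\section{Proofs}

\subsection{Preliminary results}

Let $u_\theta:=f_\theta-\eta$ and $\hu:=u_{\hth}$. The \emph{gain} of $\theta$ over the teacher is
\[
g_\theta(x,y):=(y-\eta)^2-(y-f_\theta)^2=2u_\theta\,(y-\eta)-u_\theta^2,\qquad G(\theta):=\sum_{i=1}^ng_\theta(x_i,y_i).
\]
Note that $|g_\theta|\le4\min\{1,|u_\theta|\}$. By the definition of $\hth$,
\begin{equation}\label{eq:opt}
G(\hth)-n\lambda|\hth|_p^p\ge G(\theta)-n\lambda|\theta|_p^p-1\qquad\text{for all }\theta\in\R^P.
\end{equation}
If $R\ge1$ and $|\theta|_\infty,|\theta'|_\infty\le R$, induction over the layers gives
\begin{equation}\label{eq:lip}
\Lip(u_\theta)\le CR^L,\qquad\|f_\theta-f_{\theta'}\|_\infty\le CR^{L-1}|\theta-\theta'|_\infty .
\end{equation}
A \emph{register} is a pair of neurons $\sigma(v),\sigma(-v)$, which passes a real number $v$ to the next layer. With a register we extend the teacher to depth $L$, so that $\eta=f_{\theta^*}$ for some $\theta^*$. After possibly changing the sign of the labels and of the last layer, we assume that $\eta=\delta$ somewhere on $S$.

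\begin{lemma}\label{lem:scale}
Let $A,\Lambda\ge1$. Let $F$ be a ReLU network of depth $L$ and width at most $W-W^*-1$, with hidden parameters bounded by $A$, output weights bounded by $A\Lambda$, and no output bias. Then $\clip\circ(F^*+F)=f_\theta$ for some $\theta$ with $|\theta|_\infty\le\max\{|\theta^*|_\infty,A\Lambda^{1/L}\}$.
\end{lemma}

\begin{proof}
Add a neuron equal to $1$ to each hidden layer of $F$, and replace the biases after the first layer by weights from these neurons. Multiply the first $L-1$ affine maps by $\Lambda^{1/L}$ and the last by $\Lambda^{-(L-1)/L}$. By homogeneity of $\sigma$, the function is unchanged. Place this network beside the teacher and add the outputs.
\end{proof}

Two constants govern the rest of the paper:
\[
\beta:=\frac{\artanh\delta}{2\delta},\qquad\beta_0:=\frac1{2(1-\delta^2)} .
\]
Comparing power series shows that $\frac12<\beta<\beta_0$. The next lemma is a stable form of the Kearns--Saul inequality.

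\begin{lemma}\label{lem:ks}
Let $f,\eta\in[-1,1]$ be numbers with $|\eta|\ge\delta$, and let $Y\in\{-1,1\}$ have mean $\eta$. Put
\[
u=f-\eta,\qquad g=2u(Y-\eta)-u^2,\qquad M(b)=\Exp e^{bg}-1,\qquad\Delta=|f+\eta|+|\eta|-\delta .
\]
\begin{itemize}
\item[(i)] For $|s|\le\frac12$ we have $M(\beta+s)\le u^2(s+Cs^2-c\Delta^2)$, where $c,C$ depend only on $\delta$.
\item[(ii)] For each $0<b<\beta_0$ there is $\tau=\tau(b,\delta)>0$ such that $M(b)\le0$ whenever $|u|\le2\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
By symmetry and continuity we may assume $\delta\le\eta<1$. Let $a=\artanh\eta$ and $\phi(z)=\log\cosh\sqrt z$. Then $\phi'(z)=\tanh(\sqrt z)/(2\sqrt z)$, and $\phi''$ is continuous and negative on $[0,\infty)$. Taylor's formula at $a^2$ gives, for some $\zeta$ between $a^2$ and $(a+t)^2$,
\[
\log\Exp e^{t(Y-\eta)}=\phi((a+t)^2)-\phi(a^2)-\eta t=\frac{\eta}{2a}t^2+\frac12\phi''(\zeta)\,t^2(t+2a)^2 .
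\]
Take $t=2\beta u$, so that $\beta g=t(Y-\eta)-t^2/(4\beta)$. We obtain
\[
\log(1+M(\beta))=-t^2\Bigl[\frac{\delta}{2\artanh\delta}-\frac{\eta}{2\artanh\eta}+\frac12|\phi''(\zeta)|\,(t+2a)^2\Bigr].
\]
The difference of the first two terms in the bracket is at least $c(\eta-\delta)$. If $\eta\ge(1+\delta)/2$, this is already at least $c\Delta^2$, since $\Delta\le3$. Otherwise $a$ and $t$ are bounded, so $|\phi''(\zeta)|\ge c$, and $t+2a=2\beta(f+\eta)+\mathcal O(\eta-\delta)$. The bracket is again at least $c\Delta^2$. As $u^2\Delta^2$ is bounded, it follows that $M(\beta)\le-cu^2\Delta^2$.

Next we show that $M'(\beta)=\Exp[ge^{\beta g}]$ satisfies $|M'(\beta)-u^2|\le Cu^2\Delta$. Since $\Exp g=-u^2$ and $|g|\le4|u|$, we have $|M'(\beta)|\le Cu^2$, which settles the case $\Delta>\delta$. At $(f,\eta)=(-\delta,\delta)$ we have $g=-4\delta Y$ and $e^{\beta g}\Prob(Y=y)=\Prob(Y=-y)$ on $\{Y=y\}$, so $M'(\beta)=4\delta^2=u^2$. Smoothness in $(f,\eta)$ then gives $|M'(\beta)-u^2|\le C\Delta$. This settles the case $\Delta\le\delta$, in which $|u|\ge\delta$.

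Finally $M''\le Cu^2$ on $[\beta-\frac12,\beta+\frac12]$. Hence $M(\beta+s)\le u^2(-c\Delta^2+s+C|s|\Delta+Cs^2)$, and (i) follows from Young's inequality. Part (ii) follows from
\[
M(b)=-bu^2+2b^2(1-\eta^2)u^2+\mathcal O(|u|^3)\le-b(1-b/\beta_0)u^2+\mathcal O(|u|^3).\qedhere
\]
\end{proof}

We now count networks, keeping track of the exact exponents. Given $\gamma\in(0,1)$, a constant $A>0$ and a sequence $R_n$ with $R_n^L=n^{\gamma+o(1)}$, put
\begin{equation}\label{eq:Theta}
\Theta_n:=\Bigl\{\theta:\ |\theta|_\infty\le R_n,\ \|u_\theta\|^2\le A\frac{\log n}n\Bigr\},\qquad\gamma':=\frac{1+2\gamma}3 .
\end{equation}

\begin{lemma}\label{lem:count}
\begin{itemize}
\item[(i)] $\R^P$ can be partitioned into at most $Cn^P$ classes with the following property. Each class has a function $\omega:\X\to[0,2]$ with $\int\omega\,d\rho_X\le C/n$, such that $|f_\theta-f_{\theta'}|\le\omega$ for all $\theta,\theta'$ in the class.
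\item[(ii)] Let $\eps>0$. For large $n$, the set $\Theta_n$ can be partitioned into at most $n^{(\gamma'+\eps)P+o(1)}$ classes, within each of which $\|f_\theta-f_{\theta'}\|^2\le C/n$ and $\|f_\theta-f_{\theta'}\|_\infty\le n^{-\eps}$.
\end{itemize}
\end{lemma}

\begin{proof}
We use the following result \cite[Chapter 5]{YC}. For $0<t\le1$, a semialgebraic subset of $[-1,1]^N$ of dimension at most $P$ can be covered by $Ct^{-P}$ sets of diameter at most $t$, where $C$ depends only on $N$ and on the number and degrees of the defining polynomials.

A \emph{pattern} $\mathsf s$ assigns a bit to each hidden neuron. Replace each $\sigma$ by multiplication by its bit. All pre-activations, and the output $F_{\theta,\mathsf s}$, then become affine in $x$, with coefficients polynomial in $\theta$. For all patterns, list the pre-activations together with $F_{\theta,\mathsf s}\pm1$ and $F_{\theta,\mathsf s}-v$. We regard these as affine forms in $(x,v)\in\X\times[-1,1]$. Normalize each nonzero form to have a coefficient vector of Euclidean norm one, and let $\Phi(\theta)$ collect all the coefficients.

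For $R\ge1$, the map $\theta\mapsto(\Phi(\theta),\clip(\theta/R))$, with $\clip$ applied to each coordinate, is semialgebraic. Its image has dimension at most $P$. By the Tarski--Seidenberg theorem, applied with $R$ as a variable, the image has a description whose size does not depend on $R$ \cite[Chapter 2]{BCR}. So $\R^P$ splits into at most $Ct^{-P}$ \emph{groups} whose images have diameter at most $t$.

Let $t$ be small, and fix a group and a representative of it. A form that is zero for the representative is zero throughout the group. A nonzero form $\ell$ of the representative has the same sign as the corresponding form of any other member, outside the set $\{|\ell|\le t\sqrt{d+2}\}$. Because $\ell$ is normalized, this set either misses $\X\times[-1,1]$ or is a slab of width at most $Ct$. The signs of the forms determine the true activation pattern, layer by layer. Outside these slabs, therefore, all members of the group have the same pattern, and the same signs of $F_\theta(x)\pm1$ and $F_\theta(x)-v$.

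(i) Take $R=1$ and $t=1/n$; small $n$ are absorbed in $C$. Since $f_\theta(x)=-1+\int_{-1}^1\mathbf 1\{F_\theta(x)>v\}\,dv$, we can let $\omega(x)$ be the length of the set of $v\in[-1,1]$ for which $(x,v)$ lies in one of the slabs. As $\pi$ is bounded, $\int\omega\,d\rho_X\le Ct$.

(ii) Take $R=R_n$, $h=n^{-\gamma'}$ and $t=n^{-\gamma'-\eps}$. By \eqref{eq:lip}, two members of $\Theta_n$ in the same group satisfy $\|f_\theta-f_{\theta'}\|_\infty\le CR_n^Lt\le n^{-\eps}$, because $\gamma<\gamma'$. Let $T\subset\X$ be the union of the slabs of the forms not involving $v$. Its complement splits into boundedly many regions, on each of which every $f_\theta$ of the group is affine. The functions $u_\theta\mathbf 1_{T^c}$ thus lie in a linear space of bounded dimension, in a ball of radius $\sqrt{A\log n/n}$. Split this ball into $(\log n)^{\mathcal O(1)}$ sets of diameter $n^{-1/2}$, and subdivide the group accordingly.

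It remains to bound $u=u_\theta$ on $T$. For $x\in S$, (B1) gives
\[
u(x)^2\le\frac2{c_0h^d}\int_{\mathbb B(x,h)}u^2\,d\rho_X+2\Lip(u)^2h^2 .
\]
Integrate over $x\in T$, using Fubini's theorem and the bounds $\rho_X(T)\le Ct$ and $\rho_X(T\cap\mathbb B(x',h))\le Cth^{d-1}$ for all $x'$. Since $2\gamma-3\gamma'=-1$, we get
\[
\int_Tu^2\,d\rho_X\le C\frac th\|u\|^2+CR_n^{2L}h^2t\le n^{-1-\eps+o(1)} .\qedhere
\]
\end{proof}

For a Lipschitz function $b:[-2,2]\to[0,\infty)$, define
\[
H_\theta:=b(u_\theta)\,g_\theta,\qquad Z_b(\theta):=\sum_{i=1}^nH_\theta(x_i,y_i)-n\,\Exp\bigl[e^{H_\theta(X,Y)}-1\bigr].
\]

\begin{lemma}\label{lem:dev}
Fix $b$ and $\eps>0$.
\begin{itemize}
\item[(i)] For every real $\alpha$, $\Prob(\sup_{\R^P}Z_b>\alpha)\le Cn^Pe^{-\alpha}$. The constant $C$ does not depend on $\eta$, and (B3) is not needed.
\item[(ii)] W.h.p.\ $\sup_{\Theta_n}Z_b\le(\gamma'+\eps)P\log n$.
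\item[(iii)] If $b$ vanishes on some interval $[-\tau,\tau]$ with $\tau>0$, then w.h.p.\ $\sup_{\Theta_n}Z_b\le(\gamma+\eps)P\log n$.
\end{itemize}
\end{lemma}

\begin{proof}
We have $|H_\theta|\le C|u_\theta|$ and $|H_\theta-H_{\theta'}|\le C|f_\theta-f_{\theta'}|$. For any fixed bounded function $H$, Markov's inequality and $\log z\le z-1$ give
\begin{equation}\label{eq:markov}
\Prob\Bigl(\sum_iH(x_i,y_i)-n\Exp[e^H-1]>\alpha\Bigr)\le e^{-\alpha}.
\end{equation}

(i) In each class of Lemma \ref{lem:count}(i), choose a representative $\theta'$ and set $\overline H=H_{\theta'}+C\omega$. Every $\theta$ in the class satisfies $H_\theta\le\overline H\le H_\theta+2C\omega$, so that $n\Exp[e^{\overline H}-e^{H_\theta}]=\mathcal O(1)$. Apply \eqref{eq:markov} to each $\overline H$ and take a union bound.

(iii) By \eqref{eq:lip}, $\Theta_n$ splits into at most $n^{\gamma P+o(1)}$ classes within which $\|f_\theta-f_{\theta'}\|_\infty\le1/\log n$. For large $n$, in the class of a representative $\theta'\in\Theta_n$,
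\[
|H_\theta-H_{\theta'}|\le\frac C{\log n}\mathbf 1\{|u_{\theta'}|>\tau/2\}.
\]
The right side has mean $\mathcal O(1/n)$ by Chebyshev's inequality. We conclude as in (i).

(ii) Use the classes of Lemma \ref{lem:count}(ii), with $\eps/3$ in place of $\eps$. By \eqref{eq:markov}, w.h.p.\ $Z_b\le(\gamma'+\eps/2)P\log n$ at all their representatives. By \eqref{eq:lip}, $\Theta_n$ has a subset of size $n^{\mathcal O(1)}$ whose networks are $1/n$-dense in supremum norm. Restricting to this subset changes $\sup Z_b$ by $\mathcal O(1)$. Let $\theta$ belong to the subset, and let $\theta'$ represent its class. Write
\[
Z_b(\theta)=\sum_i\bigl(H_\theta(x_i,y_i)-\Exp H_\theta\bigr)-n\Exp\bigl[e^{H_\theta}-1-H_\theta\bigr].
\]
The last terms for $\theta$ and $\theta'$ differ by at most $Cn\|f_\theta-f_{\theta'}\|(\|u_\theta\|+\|u_{\theta'}\|)=\mathcal O(\sqrt{\log n})$. The difference of the centered sums has variance $\mathcal O(1)$ and summands of size $\mathcal O(n^{-\eps/3})$. By Bernstein's inequality it is w.h.p.\ $\mathcal O(\sqrt{\log n})$, simultaneously over the subset.
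\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

Hoeffding's lemma gives $\Exp[e^{g_\theta/4}\mid X]\le e^{-u_\theta^2/8}\le1-u_\theta^2/16$. By Lemma \ref{lem:dev}(i) with $b\equiv\frac14$, outside an event of probability at most $Cn^Pe^{-\alpha}$ we have $G(\theta)\le4\alpha-\frac n4\|u_\theta\|^2$ for all $\theta$. Since $G(\theta^*)=0$, \eqref{eq:opt} then yields
\begin{equation}\label{eq:basic}
\tfrac14\|\hu\|^2+\lambda|\hth|_p^p\le\lambda|\theta^*|_p^p+\frac{4\alpha+1}n .
\end{equation}

\emph{Upper bounds.} Wherever $\hf\eta\le0$ on $S$ we have $|\hu|\ge\delta$. Thus $\Ex(\hf)\le\|\hu\|^2/\delta^2$, and \eqref{eq:basic} with $\alpha=(P+1)\log n$ gives the first bound in \eqref{eq:upper}.

For the second we may assume $\lambda>0$. Let $T=1+|\hth|_p^p$. If $\Ex(\hf)>0$, then $|\hu|\ge\delta$ at some point of $S$. By \eqref{eq:lip}, $|\hu|\ge\delta/2$ within distance $cT^{-L/p}$ of that point. So (B1) gives
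\begin{equation}\label{eq:spike}
\|\hu\|^2\ge cT^{-dL/p}.
\end{equation}
Either $\lambda T\ge\psi(\lambda)$ or $T^{-dL/p}\ge\psi(\lambda)$. Hence $\frac14\|\hu\|^2+\lambda T\ge c_1\psi(\lambda)$ for some $c_1>0$. Choose $\lambda_0\le1$ such that $\lambda(1+|\theta^*|_p^p)\le c_1\psi(\lambda)/2$ for $\lambda\le\lambda_0$. Then \eqref{eq:basic} is violated for $4\alpha+1=c_1n\psi(\lambda)/4$. This proves the second bound in \eqref{eq:upper}.

If $n\psi(\lambda)\ge C'\log n$ with $C'$ large, the second bound implies the upper bound in \eqref{eq:rate}. Otherwise $\lambda\le\psi(\lambda)\le C'\log n/n$, and the first bound implies it.

\emph{Lower bound.} Fix $x^0\in O$ with $\delta\le\eta(x^0)<1$. Let $\eps=\psi(\lambda)+\log n/n$ and $r=(A\eps)^{1/d}$, where $A\ge1$ is a constant chosen below. Once $A$ is fixed, we make $r$ as small as needed by adjusting $\lambda_0$ and $n_0$. Let $\rho'$ have marginal $\rho_X$ and regression function
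\[
\eta'(x)=\eta(x)-2\eta(x^0)\,\sigma\bigl(1-|x-x^0|_1/r\bigr).
\]
Where $\eta'\ne\eta$, both functions are bounded away from $\pm1$, so $\mathrm{KL}(\rho'\|\rho)\le Cr^d$. On the set $\{|x-x^0|_1\le r/8\}$, which has mass at least $cA\eps$, we have $\eta'\le-\delta/2$ and $\eta\ge\delta$.

The function $\sigma(r-|x-x^0|_1)$ is a network of depth $L$ and width $2d$ with bounded parameters. By Lemma \ref{lem:scale}, $\eta'=f_{\theta'}$ with $\lambda|\theta'|_p^p\le C\lambda r^{-p/L}\le C\psi(\lambda)$. Now apply \eqref{eq:basic} to a sample from $\rho'$. With probability at least $\frac12$ we have $\|\hf-\eta'\|^2\le C_1\eps$, with $C_1$ independent of $A$. In that case $\{\hf\ge0,\ \eta'\le-\delta/2\}$ has mass at most $4C_1\eps/\delta^2$. For $A$ large enough, the event $E=\{\rho_X(\hf<0<\eta)\ge\eps\}$ therefore has probability at least $\frac12$ under $\rho'$.

The data processing inequality gives $n\,\mathrm{KL}(\rho'\|\rho)\ge\frac12\log(1/\Prob(E))-\log2$, where $\Prob$ refers to a sample from $\rho$. Hence $\Exp\,\Ex(\hf)\ge\delta\eps\,\Prob(E)\ge\frac14\delta\eps\,e^{-Cn\eps}$, which is the lower bound in \eqref{eq:rate}. \qed

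\subsection{A network with one spike per parameter}

The next lemma computes the distance to $Bm^2$ freely movable points, using about $B$ layers of about $m$ neurons. Each layer stores $m^2$ points in its weight matrix. On the inputs that later layers are responsible for, the same neurons act as an invertible affine map. This avoids a second set of $m$ neurons for carrying information forward.

\begin{lemma}\label{lem:dist}
Let $B,m$ be positive integers with $3B\le m$, let $K=Bm^2$, and let $I$ be an open interval. There are disjoint compact intervals $I_1,\dots,I_K\subset I$ of positive length, and constants $c,A>0$, with the following property. For every $z\in I_1\times\dots\times I_K$ there is a ReLU network $D_z:\R\to[0,\infty)$ with $B+9$ hidden layers, width at most $m+12$ and parameters bounded by $A$, such that
\[
\min\{D_z(t),c\}=\min\{\dist(t,\{z_1,\dots,z_K\}),c\}\qquad\text{for all }t\in\R .
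\]
\end{lemma}

\begin{proof}
By an affine change of variable, we may place the intervals anywhere in $\R$. For $1\le b\le B$ and $1\le a\le m$, let the \emph{cell} $J_{b,a}$ be $2mb+2a+[0,1]$. Let \emph{block} $b$ be the convex hull of the cells $J_{b,1},\dots,J_{b,m}$. The blocks are disjoint.

\emph{Step 1: locating the cell.} We use four registers, holding $t$, two indices $\mathsf b,\mathsf a$, and an accumulator. A continuous piecewise linear function of one variable with $k$ breakpoints is an affine function plus $k$ ReLU terms. It can thus be added to a register in $\lceil k/m\rceil$ layers of $m$ further neurons. We compute in turn:
\begin{itemize}
\item a staircase $\mathsf b(t)$ equal to $b$ on block $b$ (one layer);
\item the distance $q_1$ from $t$ to the union of the blocks (one layer);
\item a staircase $\mathsf a$ in the variable $t'=t-2m\mathsf b$, equal to $a$ on $[2a,2a+1]$ (two layers);
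\item the distance $q_2$ from $t'$ to $\bigcup_{a=1}^m[2a,2a+1]$ (three layers).
\end{itemize}
The accumulator now holds $q=q_1+q_2\ge0$, which vanishes exactly on the cells. On $J_{b,a}$ we have $(\mathsf b,\mathsf a)=(b,a)$, and $v:=t-2m\mathsf b-2\mathsf a\in[0,1]$ is the position within the cell.

Layer $8$ computes $(\sigma(\mathsf a-j+1))_{j=1}^m$. On $J_{b,a}$ this is column $a$ of a fixed triangular matrix with unit diagonal. So a fixed linear function $E_0$ of this layer equals the basis vector $e_a\in\R^m$ on $J_{b,a}$.

\emph{Step 2: one layer per block.} We put $m$ points in each cell $J_{l,a}$, at positions $0<\zeta_{l,a,1}<\dots<\zeta_{l,a,m}<1$. Set $\zeta_{l,a,0}=-1$, and define $m\times m$ matrices by
\[
(A_l)_{j,a}=\tfrac12(\zeta_{l,a,j-1}+\zeta_{l,a,j})\in(-1,1).
\]
The map from the positions in block $l$ to $A_l$ is an affine bijection. Hence there is a configuration for which all the $A_l$ are invertible. Let the $I_k$ be intervals around its $K$ points. We take them small enough to be disjoint and interior to the cells, and to keep the $A_l^{-1}$ uniformly bounded.

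For $l=1,\dots,B$, layer $8+l$ computes the vector $N_l\in\R^m$ below, and $E_l$ is an affine function of that layer:
\[
N_l=\sigma\bigl((v+2(\mathsf b-l))\mathbf 1-A_lE_{l-1}\bigr),\qquad E_l=A_l^{-1}\bigl((v+2(\mathsf b-l))\mathbf 1-N_l\bigr).
\]
Suppose that $E_{l-1}=e_a$ on $J_{b,a}$ for all $b\ge l$. On the cells with $b>l$, all the pre-activations are positive, so $E_l=e_a$ and the induction continues. On $J_{l,a}$ we have $N_{l,j}=\sigma(v-(A_l)_{j,a})$. Consider
\[
w_l:=v+1+2\sum_{j=1}^m(-1)^jN_{l,j}.
\]
The sum telescopes: $w_l=(-1)^j(v-\zeta_{l,a,j})$, where $j$ is the largest index with $(A_l)_{j,a}\le v$. Such an index exists because $(A_l)_{1,a}<0$. The entries of $A_l$ are midpoints, so on $J_{l,a}$ the value $|w_l|$ is the distance to the nearest of the $m$ points of that cell.

\emph{Step 3: summing over the blocks.} Let $A'$ bound all the $|w_l|$ on all the cells, uniformly in $z$. Two neurons in layer $8+l$ compute $|\mathsf b-l|$, and two in layer $9+l$ compute the $l$-th summand of
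\[
D_z:=q+\sum_{l=1}^B\Bigl[\sigma\bigl(w_l-A'|\mathsf b-l|\bigr)+\sigma\bigl(-w_l-A'|\mathsf b-l|\bigr)\Bigr].
\]
The summands are collected in the accumulator. There are $B+9$ hidden layers, the width is at most $m+8+4$, and the parameters are bounded uniformly in $z$.

On $J_{b,a}$ we have $D_z=|w_b|$, as required. At the endpoints of the cells $D_z$ is bounded below, and it is uniformly Lipschitz, so it is bounded below just outside them. Further from the cells, $D_z\ge q$ is bounded below. The distance to the $z_k$ is also bounded below outside the cells. The claim follows for small $c$.
\end{proof}

From now on we work under the hypotheses of Theorem \ref{thm:mirror}, with $L>13$. The condition $\lambda_n/\lambda_n^*\to0$ gives $\Lambda_n/(n/\log n)^{1/d}\to\infty$. Every subsequence has a further subsequence along which
\[
\log\Lambda_n/\log n\to\gamma\in[1/d,1],
\]
so it suffices to treat that case. We keep the notation $\gamma'=(1+2\gamma)/3$, also when $\gamma=1$.

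\begin{lemma}\label{lem:gain}
For every $\eps'>0$, w.h.p.
\[
G(\hth)\ge\Bigl(1-\frac{13}L\Bigr)\Bigl(\frac\gamma\beta+\frac{\gamma'-\gamma}{\beta_0}-\eps'\Bigr)P\log n .
\]
\end{lemma}

\begin{proof}
We may assume that $\eps'$ is small. Set $B=L-11$ and $m=W-W^*-4d-9$. Then $m\ge(1-1/L)W\ge3B$ and $P\le LW^2$, so $K=Bm^2\ge(1-13/L)P$. Fix a small $\eps>0$, and write $o_\eps(1)$ for quantities independent of $n$ that tend to $0$ with $\eps$.

\emph{Step 1: the competitors.} Choose a closed cube $Q_1\times Q'\subset O$, with $Q_1\subset\R$ and $Q'\subset\R^{d-1}$, on which
\[
\delta\le\eta\le\delta+\eps<1,\qquad\pi_0\le\pi\le(1+\eps)\pi_0\quad\text{for some }\pi_0>0.
\]
Write points as $x=(t,x')\in\R\times\R^{d-1}$, and apply Lemma \ref{lem:dist} to the interior of $Q_1$. Fix distinct interior points $w,w'$ of $Q'$, and $r'>0$ with $\{|x'-w'|_1\le r'\}\subset Q'\setminus\{w\}$. Put
\[
\gamma_0=\max\{1/d,\gamma-\eps\},\qquad\gamma_1=\gamma_0+(1-\eps)\frac{1-\gamma_0}3,\qquad h=\min\Bigl\{\Bigl(\frac{\log n}n\Bigr)^{1/d},n^{\eps-\gamma}\Bigr\},\qquad h'=n^{-\gamma_1}.
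\]
Then $\gamma_0<\gamma_1<1$, $h=n^{-\gamma_0+o(1)}$ and $1/h=o(\Lambda_n)$. Steps 2 and 3 will fix deterministic numbers $r,a>0$ with
\[
r^{d-1}\asymp\frac{\log n}{nh},\qquad a^2\asymp\frac{\log n}{nh'} .
\]
In particular $r\to0$, $a\to0$ and $h/r=\mathcal O(1)$. Also $a/h'=o(1/h)$, because $(3\gamma_1-1)/2<\gamma_0$.

Let $\varphi(s)=\eps^{-1}(\sigma(1-s)-\sigma(1-\eps-s))$, which is $1$ for $s\le1-\eps$ and $0$ for $s\ge1$. For $\zeta\in\R$ let
\[
s_\zeta(x)=\frac{|t-\zeta|}h+\frac{|x'-w|_1}r,\qquad s'_\zeta(x)=\frac{|t-\zeta|}{h'}+\frac{|x'-w'|_1}{r'} .
\]
For $z\in I_1\times\dots\times I_K$ and large $n$, consider
\[
F_z:=-2\delta\,\varphi\Bigl(\frac{D_z(t)}h+\frac{|x'-w|_1}r\Bigr)+a\,\varphi\Bigl(\frac{D_z(t)}{h'}+\frac{|x'-w'|_1}{r'}\Bigr)=\sum_{k=1}^K\bigl[-2\delta\,\varphi(s_{z_k})+a\,\varphi(s'_{z_k})\bigr].
\]
We call the two terms in the bracket the $k$-th \emph{spike} and the $k$-th \emph{ridge}. All $2K$ of them have disjoint supports inside the cube, and $\clip\circ(F^*+F_z)=\eta+F_z$.

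To compute $F_z$, run $D_z$, use at most $4(d-1)$ more neurons per layer to compute and carry the two $\ell_1$ distances, and add a last hidden layer of four neurons. The depth is $B+11=L$ and the width is at most $m+4d+8=W-W^*-1$. After moving the factors $1/h$ and $1/h'$ to the output layer, the hidden parameters are $\mathcal O(1)$ and the output weights are $\mathcal O(1/h)$. By Lemma \ref{lem:scale}, $\eta+F_z=f_{\theta_z}$, where, uniformly in $z$,
\begin{equation}\label{eq:cheap}
n\lambda_n|\theta_z|_p^p\le Cn\lambda_nh^{-p/L}=o(\log n).
\end{equation}
Here we used $n\lambda_n\Lambda_n^{p/L}\le\log n$. The gain $G(\theta_z)$ is the sum of the gains of the spikes and the ridges, so we can choose each $z_k$ separately. We choose it coarsely for the spike, then finely for the ridge.

\emph{Step 2: the spike.} Take a grid of spacing $4h$ in $I_k$, at distance at least $h$ from the endpoints. It has $n^{\gamma_0+o(1)}$ points. A grid point $\zeta$ has a \emph{core} $\{s_\zeta\le1-2\eps\}$ and a \emph{shell} $\{1-2\eps<s_\zeta\le1+\eps\}$, and all these sets are disjoint. If $|z_k-\zeta|\le\eps h$, the spike equals $-2\delta$ on the core and vanishes outside the core and the shell.

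Let $J_\eps$ be the Kullback--Leibler divergence of a $\pm1$ variable of mean $-\delta$ from one of mean $\delta+\eps$. Then $J_\eps=4\delta^2\beta+o_\eps(1)$. Define $r$ by
\[
n\pi_0\operatorname{vol}(\text{core})=\kappa\log n,\qquad\kappa=(1-3\eps)\gamma_0/J_\eps .
\]
Call $\zeta$ \emph{regular} if its core contains between $(1-\eps)\kappa\log n$ and $(1+2\eps)\kappa\log n$ sample points, and its shell at most $C_d\,\eps\kappa\log n$. For a suitable $C_d$ depending only on $d$, Chebyshev's inequality shows that each grid point is regular with probability $1-o(1)$, uniformly. By Markov's inequality, w.h.p.\ at least half of them are regular.

Condition on the inputs. The labels in a core are stochastically smaller than i.i.d.\ labels of mean $\delta+\eps$. By Cram\'er's theorem, those in a regular core have average at most $-\delta$ with probability at least
\[
\exp\bigl(-(J_\eps+o(1))(1+2\eps)\kappa\log n\bigr)\ge n^{-(1-\eps)\gamma_0}.
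\]
These events are independent, so w.h.p.\ one of them occurs. Let $\zeta_k$ be the first regular grid point where it does. On its core the gain of an observation is $-4\delta y+4\delta(\eta-\delta)\ge-4\delta y$, and on its shell it is at least $-4$. For every $z_k$ within $\eps h$ of $\zeta_k$, the spike therefore gains at least
\[
\bigl(4\delta^2(1-\eps)-4C_d\,\eps\bigr)\kappa\log n=\bigl(\gamma/\beta-o_\eps(1)\bigr)\log n .
\]

\emph{Step 3: the ridge.} Take a grid of spacing $3h'$ in $[\zeta_k-\eps h,\zeta_k+\eps h]$. It has $n^{\gamma_1-\gamma_0+o(1)}$ points, whose ridges have disjoint supports. Let $\nu=1-(\delta+\eps)^2$, and define $a$ by
\[
n\pi_0a^2\int\varphi(s'_\zeta)^2\,dx=\kappa'\log n,\qquad\kappa'=2\nu(1-3\eps)(\gamma_1-\gamma_0).
\]
For a point $\zeta$ of this grid, put $u_i=a\varphi(s'_\zeta(x_i))$ and $V_\zeta=\sum_iu_i^2$. The summands are at most $a^2$, which is polynomially small. By Bernstein's inequality, w.h.p.
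\[
(1-\eps)\kappa'\log n\le V_\zeta\le(1+2\eps)\kappa'\log n,
\]
simultaneously for all the points of the fine grids of all possible $\zeta_k$.

Condition on the inputs and on the labels in the cores. The labels under the ridges remain independent. We use Kolmogorov's lower bound \cite[Lemma 8.1]{LT}: if independent centered variables are bounded by $b$ and have total variance $\varsigma^2$, then their sum exceeds $\xi\varsigma$ with probability at least $\exp(-(1+o(1))\xi^2/2)$, as $\xi\to\infty$ and $\xi b/\varsigma\to0$. Apply it to the variables $u_i(y_i-\eta(x_i))$, with $b=2a$, $\nu V_\zeta\le\varsigma^2\le V_\zeta$ and $\xi=V_\zeta/\varsigma$. Their sum exceeds $V_\zeta$ with probability at least $n^{-(1-\eps)(\gamma_1-\gamma_0)}$. By independence, w.h.p.\ this happens at some grid point, which we take as $z_k$. The ridge then gains
\[
2\sum_iu_i(y_i-\eta(x_i))-V_{z_k}\ge V_{z_k}\ge\bigl((\gamma'-\gamma)/\beta_0-o_\eps(1)\bigr)\log n .
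\]

The number $K$ is fixed, so w.h.p.\ both steps succeed for every $k$. Sum over $k$, apply \eqref{eq:opt} and \eqref{eq:cheap}, and take $\eps$ small enough.
\end{proof}

\subsection{Proof of Theorem \ref{thm:mirror}}

Let $N=P\log n$. Suppose first that $\gamma<1$, so that $\Lambda_n^{p/L}=\log n/(n\lambda_n)$ for large $n$. By \eqref{eq:basic} with $\alpha=(P+1)\log n$, w.h.p.\ $\hth$ lies in a set $\Theta_n$ of the form \eqref{eq:Theta}, with $R_n=C\Lambda_n^{1/L}$. By Lemma \ref{lem:dev}(ii) and (iii), for each fixed $b$ we then have w.h.p.
\begin{equation}\label{eq:budget}
Z_b(\hth)\le(\gamma'+1/L)N,\qquad\text{and}\qquad Z_b(\hth)\le(\gamma+1/L)N\ \text{ if $b$ vanishes near }0 .
\end{equation}
If $\gamma=1$, then $\gamma'=1$ and \eqref{eq:budget} follows from Lemma \ref{lem:dev}(i).

In the rest of this proof, $c$ and $C$ depend only on $\delta$ and $d$, the depth $L$ is large in terms of $\delta$ and $d$, and all inequalities hold w.h.p.

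\emph{Step 1: the gain where $\hu$ is not small.} Let $b_1=\beta_0-1/L$, so that $b_1-\beta\ge c$. Take $\tau<\delta/2$ as in Lemma \ref{lem:ks}(ii) for $b_1$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to $0$ on $[-\tau,\tau]$ and to $1$ outside $[-2\tau,2\tau]$. Define
\[
\Gamma=\frac{G(\hth)}N,\qquad\Gamma_1=\frac1N\sum_i\chi(\hu(x_i))\,g_{\hth}(x_i,y_i).
\]
Consider $b=\beta\chi+b_1(1-\chi)$. The function $M$ of Lemma \ref{lem:ks} is convex, $M(\beta)\le0$ always, and $M(b_1)\le0$ wherever $\chi(u)<1$. Hence $\Exp[e^{H_\theta}-1]\le0$ for every $\theta$, and the first bound in \eqref{eq:budget} gives
\[
\beta\Gamma_1+b_1(\Gamma-\Gamma_1)\le\gamma'+1/L .
\]
On the other hand, Lemma \ref{lem:gain} gives $b_1\Gamma\ge b_1\gamma/\beta+\gamma'-\gamma-C/L$. Subtracting, the terms $\gamma'$ cancel, and $(b_1-\beta)\Gamma_1\ge(b_1-\beta)\gamma/\beta-C/L$. Thus
\begin{equation}\label{eq:G1}
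\Gamma_1\ge\gamma/\beta-C/L .
\end{equation}

\emph{Step 2: this gain comes from the mirror value.} Let $\Delta=|\hf+\eta|+|\eta|-\delta$, and
\[
U=\frac nN\int\chi(\hu)\,\hu^2\,d\rho_X,\qquad V=\frac nN\int\chi(\hu)\,\hu^2\Delta^2\,d\rho_X .
\]
Fix $|s|\le\frac12$ and take $b=(\beta+s)\chi$. By convexity, $e^{\chi z}-1\le\chi\cdot(e^z-1)$ for real $z$. So Lemma \ref{lem:ks}(i) and the second bound in \eqref{eq:budget} give
\[
(\beta+s)\Gamma_1\le\gamma+1/L+(s+Cs^2)U-cV .
\]
Together with \eqref{eq:G1}, this yields
\[
s\gamma/\beta-C/L\le(s+Cs^2)U-cV .
\]
Taking $s=0$, and then $s=\pm L^{-1/2}$, we find
\begin{equation}\label{eq:UV}
V\le C/L,\qquad|U-\gamma/\beta|\le C/\sqrt L .
\end{equation}

\emph{Step 3: the excess risk.} Write $\Ex(\hf)=\int e\,d\rho_X$, where $e\in[0,1]$ is the conditional excess risk. It equals $0$ where $\hf\eta>0$ and $|\eta|$ where $\hf\eta<0$. On $\mathcal M$ we have $|\hu|\ge\delta$, so $e=\chi(\hu)e$ and $e\le\hu^2/\delta^2$ on $S$. We claim that on $S$,
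\[
\Bigl|e-\frac{\hu^2}{4\delta}\Bigr|\le C\hu^2\Delta .
\]
This is clear where $\Delta>\delta/2$. Where $\Delta\le\delta/2$, we have $\hf\eta<0$, $e=\delta+\mathcal O(\Delta)$, $\hu^2=4\delta^2+\mathcal O(\Delta)$ and $|\hu|\ge\delta$, which again gives the claim. Multiply by $\chi(\hu)$ and integrate. By the Cauchy--Schwarz inequality and \eqref{eq:UV},
\[
\Bigl|\frac nN\Ex(\hf)-\frac\gamma{4\delta\beta}\Bigr|\le C\sqrt{UV}+\frac C{\sqrt L}\le\frac C{\sqrt L}.
\]
Now $4\delta\beta=\log\frac{1+\delta}{1-\delta}$, $\gamma N=(1+o(1))P\log\Lambda_n$ and $\gamma\ge1/d$. This proves \eqref{eq:mirror1}. Finally, $\int_{\mathcal M}\Delta^2\,d\rho_X\le NV/(n\delta^2)$, while $\rho_X(\mathcal M)\ge\Ex(\hf)\ge cN/n$. So \eqref{eq:mirror2} follows from \eqref{eq:UV}. We choose $C_0$ larger than the constants obtained, and large enough that $L\ge4C_0^2$ meets all the requirements made on $L$. \qed

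\subsection{Proof of Corollary \ref{cor:phases}}

In (a), the upper bound is \eqref{eq:upper}. The lower bound follows from \eqref{eq:mirror1}, since $C_0/\sqrt L\le\frac12$ and $\log\Lambda_n\ge(1/d-o(1))\log n$. In particular $\Ex(\hf)>0$ w.h.p. Then \eqref{eq:spike} and \eqref{eq:basic} give $(1+|\hth|_p^p)^{-dL/p}\le C\log n/n$, which implies the bound on $|\hth|_\infty$. Parts (b) and (c) follow from \eqref{eq:rate} and the identity $n\psi(\lambda_n)=\psi(\lambda_n/\lambda_n^*)\log n$. \qed

\end{document}
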